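# Lower Bounds for Exchange-Stable Resource Allocation among Three Non-Concave Players

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed number of players share $K$ units of a resource, and each evaluates her share by solving her own integer program. For concave value functions, $O(\log K)$ evaluations yield an optimal allocation. We ask whether such speed survives without concavity if the allocation need only be *$r$-stable*, meaning that no transfer of at most $r$ units between two players improves it. For two players and fixed $r$ it does. For three or more it does not, in the following senses. Finding a 1-stable allocation no worse than a given one takes $\Omega(K^{1/3})$ evaluations deterministically and $\Omega(K^{1/4})$ with randomization. Finding any 2-stable allocation is PLS-complete when the functions are given by circuits. Finding any 3-stable allocation deterministically takes $\Theta(K)$ evaluations, the same order as reading the functions completely.

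## 1 Introduction

Players who draw on a common resource can divide it without pooling their data, by passing units to one another while the total value increases. Karabulut, Ahmed and Nemhauser [13] study this process for integer programs coupled by one constraint. If $z_i(x_i)$ is the optimal value of player $i$'s program when she has $x_i$ units, the joint problem is

$$\max\Big\{F(x)=\sum_{i=1}^m z_i(x_i)\ :\ \sum_{i=1}^m x_i=K,\ x\in\mathbb Z_+^m\Big\}.\tag{P}$$

Their algorithm CC-Lin moves one unit per iteration. Their algorithm CC-Log is a bisection between two players, extended to more players by treating a group as a single player. Both solve (P) when the $z_i$ are concave, in at most $K$ and $(\log K)^{\log m}$ iterations respectively. For non-concave knapsack functions they use only the slower one, as a heuristic started from a well-chosen allocation.

We ask whether this heuristic also has a logarithmic counterpart. Call an allocation *$r$-stable* if no transfer of at most $r$ units from one player to another strictly increases $F$. Two remarks in [13, Section 4.2] lead to this notion.

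First, without concavity one player can be both the best recipient and the best donor. The heuristic then stops, because consulting the runners-up might take very long. The version that does consult them ends at a 1-stable allocation no worse than its start. Second, the heuristic stalls when the next gain is two units away, which suggests allowing $r\ge2$.

We measure cost by the number of *evaluations* of the $z_i$, that is, the number of subproblems solved. Table 1 gives the answer.

| Players | Transfer size | Must be no worse than a given start | Evaluations |
|---|---|---|---|
| $m=2$ | any $r$ | yes | $O(r\log K)$ |
| $m\ge3$ | $r\ge1$ | yes | $\Omega(K^{1/3})$ deterministic, $\Omega(K^{1/4})$ randomized |
| $m\ge3$ | $r\ge2$ | no | $\Omega(K^{1/2})$ deterministic; PLS-complete for circuits |
| $m\ge3$ | $r\ge3$ | no | $\Theta(K)$ deterministic |

Table 1: The cost of finding an $r$-stable allocation, for fixed $m$.

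Thus the bisection in CC-Log survives the loss of concavity, and the grouping of players does not. The lower bounds also limit the number of iterations of any method that solves $O(1)$ subproblems per player and iteration. They do not limit communication when local computation is free.

Earlier work on (P) mostly concerns global optima. Frederickson and Johnson [9] and Hochbaum [10] solve the concave case with $O(m\log K)$ evaluations. Without concavity, an exact optimum needs communication linear in $K$ already for two players; see Dobzinski and Nisan [6]. The known results on local optima point toward tractability. Moré and Vavasis [16] and Vavasis [19] compute local minima of continuous separable nonconvex knapsack problems in polynomial time.

Hardness of local search is known for other objectives. Johnson et al. [12] introduce the class PLS. Aldous [2], Llewellyn et al. [15], Aaronson [1], Sun and Yao [18] and Brânzei et al. [5] prove query lower bounds on cubes, grids and expanders. Hubáček and Yogev [11], Fearnley et al. [8] and Kontogiannis et al. [14] prove hardness for non-separable functions of two variables. Closest to our setting, Babichenko et al. [3] show that locally optimal allocations of *distinct* items need exponential communication, already for two players.

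These constructions hide a path by choosing values point by point. That freedom is absent from (P). With three players, about $3K$ numbers determine the values of all $\Theta(K^2)$ allocations, and changing one number changes a whole line of allocations. To our knowledge, no polynomial lower bound was known for local optima of (P) with a fixed number of players.

Section 2 treats two players and fixes our conventions. Section 3 deals with transfers of one unit, and Section 4 with larger transfers. Section 5 lists what remains open.

## 2 Stable Allocations

An instance of (P) consists of nondecreasing functions $z_i:\{0,\dots,K\}\to\mathbb Z$ with $z_i(0)=0$. Every such function comes from a cardinality-constrained program of the kind studied in [13]. With $w_j=z_i(j)-z_i(j-1)$,

$$z_i(k)=\max\{w^Ty:\ \mathbf 1^Ty\le k,\ y_1\ge\dots\ge y_K,\ y\in\{0,1\}^K\}.$$

An $r$-stable allocation is $r'$-stable for every $r'\le r$, so a lower bound for $r'$ also holds for $r$. We write $[\,\cdot\,]$ for the indicator of a statement. All values in our hard instances are bounded by a polynomial in $K$.

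### 2.1 Two Players

The positive result is the standard bisection for a local maximum on a path.

**Theorem 1.** *For $m=2$ and $K\ge2$, an $r$-stable allocation no worse than a given one can be found with $O(r\log K)$ evaluations.*

*Proof.* Cut the range of $x_1$ into consecutive blocks of $r$ points, the last possibly shorter. Let $G(b)$ be the largest value of $F$ on block $b$. A transfer leads to the same or an adjacent block. Hence the best point of a block with $G(b)\ge G(b\pm1)$ is $r$-stable.

Maintain blocks $a<b<c$ with $G(b)\ge\max\{G(a),G(c)\}$. Initially $b$ contains the given allocation, and $a,c$ are fictitious end blocks of value $-\infty$. While $c-a>2$, evaluate the middle block $b'$ of the longer side. The better of $b,b'$ becomes the center, and the other becomes an endpoint. The value $G(b)$ never decreases, and $c-a$ shrinks by a constant factor in any two steps. Each step costs at most $2r$ evaluations. □

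### 2.2 Reduction to Three Players

The next lemma lets us work with three players, convenient values of $K$, and functions that need not be monotone.

**Lemma 1.** *Let $z_1,z_2,z_3$ be integer functions on $\{0,\dots,K_0\}$, bounded in absolute value by a known $B$. For every $m\ge3$ and $K\ge K_0$ there is an instance of (P), with values $O(BK)$, such that:*

1. *After three initial evaluations, each of its evaluations is answered by at most one evaluation of the original functions.*
2. *The map $x\mapsto(x_1,x_2,x_3+K-K_0,0,\dots,0)$ changes the value of every original allocation by the same constant.*
3. *Each of its $r$-stable allocations is the image of an $r$-stable original allocation.*

*Proof.* Let $C=2B+1$ and $\delta=K-K_0$. Extend $z_1,z_2$ as constants beyond $K_0$. Shift $z_3$ to the right by $\delta$, and give it slope $C$ on $[0,\delta]$. Give every further player the function $-Cx$.

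If $x_3<\delta$, moving a unit to player 3 improves $F$. If a further player holds a unit, moving it to player 1 improves $F$. So every stable allocation is an image, and its preimage is stable.

Finally, add $Cx$ to every function and subtract its value at zero. This makes the functions nondecreasing and changes $F$ by a constant. □

## 3 Exchanges of a Single Unit

**Theorem 2.** *Let $m\ge3$. Finding a 1-stable allocation no worse than a given allocation requires $\Omega(K^{1/3})$ evaluations for deterministic algorithms. It requires $\Omega(K^{1/4})$ evaluations for randomized algorithms with success probability at least $2/3$.*

In our instances, players 1 and 2 have isolated hidden points of high value, and they leapfrog from one such point to the next. The function of player 3 reveals only sums of consecutive hidden points. Lemma 2 shows that a solution must reach the last point, and Lemma 3 shows that this point is hard to find.

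### 3.1 The Instances

Fix positive integers $n$ and $J$, and put

$$M=100nJ,\qquad D=4JM,\qquad K=(2n+1)M.$$

Choose $j_0,\dots,j_n\in\{1,\dots,J\}$, and let

$$p_k=kM+j_k\quad(0\le k\le n),\qquad u_k=p_k+p_{k+1}\quad(0\le k<n).$$

The point $p_k$ is *marked* for player 1 if $k$ is even, and for player 2 if $k$ is odd. Write $x=x_1$, $y=x_2$ and $u=x+y$. Let $\ell=\ell(u)$ be the number of indices $k$ with $u_k\le u$. Define

$$\begin{aligned}
z_1(x)&=-\tfrac12x^2+M^2\,[x\text{ is marked for player 1}],\\
z_2(y)&=-\tfrac12y^2+M^2\,[y\text{ is marked for player 2}],\\
z_3(K-u)&=\tfrac12(u-\ell M)^2+\tfrac12\ell^2M^2+\ell D-M^2\,[u\in\{u_0,\dots,u_{n-1}\}].
\end{aligned}$$

Doubling these functions makes them integral. Their sum is

$$F=E+\beta M^2,\qquad E=(x-\ell M)(y-\ell M)+\ell D,$$

where $\beta$ is the sum of the first two indicators minus the third. The starting allocation is $(p_0,0,K-p_0)$, and its value is $M^2$.

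**Lemma 2.** *In every 1-stable allocation with $F\ge M^2$, the player for whom $p_n$ is marked holds exactly $p_n$ units.*

*Proof.* We have $(2k+1)M<u_k\le(2k+1)M+2J$ and $J\le M/100$. Hence $|u-2\ell M|\le1.02M$ for every $0\le u\le K$. Also $\ell D\le nD=M^2/25$. Therefore

$$E=\tfrac14(u-2\ell M)^2-\tfrac14(x-y)^2+\ell D\ \le\ 0.31M^2-\tfrac14(x-y)^2.\tag{1}$$

If $\beta\le0$, then (1) gives $F<M^2$. If $\beta=2$, both players are at marked points whose indices are not consecutive. The indices have opposite parity, so $|x-y|\ge2.99M$. Then (1) gives $E<-M^2$, and again $F<M^2$. Thus $\beta=1$ and $E\ge0$, and (1) yields $|x-y|<1.2M$.

At least one of players 1 and 2 is at one of her marked points. Let $k$ be the largest index of such a point. Keep that player at $p_k$, and let the other player's resource $t$ vary by transfers with player 3.

Consider the feasible $t$ with $|t-p_k|\le1.5M$. In this range $t$ is marked exactly when $t=p_{k\pm1}$. The sum $p_k+t$ belongs to $\{u_0,\dots,u_{n-1}\}$ at exactly the same values of $t$. So $\beta=1$ throughout the range, and

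$$E=\begin{cases}
(j_k+M)\big(t-(k-1)M\big)+(k-1)D, & t<p_{k-1},\\
j_k\,(t-kM)+kD, & p_{k-1}\le t<p_{k+1},\\
(j_k-M)\big(t-(k+1)M\big)+(k+1)D, & t\ge p_{k+1}.
\end{cases}$$

Here we read $p_{-1}=-\infty$ and $p_{n+1}=+\infty$.

The first two pieces have positive slope, and the third has negative slope. At the last point of the first or second piece, the product term is at most $2JM$. At the first point of the following piece, it is at least $-JM$. Crossing either junction therefore raises $E$ by at least $D-3JM>0$.

It follows that $F$ strictly increases with $t$ up to $p_{k+1}$ and strictly decreases afterwards. Suppose $k<n$. Then $t\ne p_{k+1}$ by the choice of $k$. Moving $t$ one unit toward $p_{k+1}$ is feasible, stays in the range, and improves $F$. This contradicts stability, so $k=n$. □

### 3.2 Counting the Evaluations

Let $S_0=0,S_1,\dots,S_n$ be hidden integers with $|S_k|\le R$. A query either asks for an *increment* $S_k-S_{k-1}$, or is a *test* of whether $S_k=v$ for a chosen $k$ and $v$. The goal is to output $S_n$.

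**Lemma 3.** *For $R=n$, a deterministic algorithm needs at least $n$ queries. For $R=n^2$, a randomized algorithm that makes at most $T<n$ queries succeeds with probability at most $(T+1)/n$ on some input.*

*Proof.* For the first claim, let $q$ be the largest index such that the first $q$ increments have all been asked. An adversary keeps $S_0,\dots,S_q$ fixed and answers queries about them truthfully. It answers "no" to tests with $k>q$, and answers 0 for increments with $k>q+1$.

When increment $q+1$ is asked, $q$ advances to some $q'$. The adversary picks $v\in\{-n,\dots,n\}$ that has appeared in no test, and sets $S_{q+1}=\dots=S_{q'}=v$. This agrees with all earlier answers.

After fewer than $n$ queries we have $q<n$. Any untested $v$ then gives a consistent completion $S_{q+1}=\dots=S_n=v$. There are at least two such values, so $S_n$ is undetermined.

For the second claim, draw the increments independently and uniformly from $\{1,\dots,n\}$, and fix the algorithm's coins. Regard its output as one more test. Call a test of $S_k$ *blind* if one of the first $k$ increments has not yet been asked. The answers to other tests follow from increments already seen.

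Simulate the algorithm for at most $T$ queries, answering "no" to every blind test. In this simulation the queries depend only on the increments asked, so each blind test is true with probability at most $1/n$. With probability at least $1-(T+1)/n$, none of them is true. In that event the simulation coincides with the real run. The output is blind because $T<n$, so it is wrong. □

*Proof of Theorem 2.* Put $J=2R+1$ and $j_k=R+1+(-1)^kS_k$. The starting allocation is then known, and

$$u_k=(2k+1)M+2R+2+(-1)^k(S_k-S_{k+1}).$$

Evaluating $z_1$ or $z_2$ at $t$ needs at most one test, with index $\lfloor t/M\rfloor$. The value $z_3(K-u)$ depends only on $u_k$ for $k=\lfloor u/(2M)\rfloor$, and is known in advance if $k=n$. So it needs at most one increment.

By Lemma 2, a solution reveals $S_n$. By Lemma 3, $\Omega(n)$ evaluations are necessary. Since $K=\Theta(n^2R)$, the choices $R=n$ and $R=n^2$ give the two bounds. Lemma 1 extends them to all large $K$ and all $m\ge3$. □

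## 4 Enlarging the Exchanges

With larger transfers, no starting allocation is needed to make the problem hard.

**Theorem 3.** *Fix $m\ge3$ and $r\ge2$. If $K$ is given in binary and the $z_i$ by Boolean circuits, finding an $r$-stable allocation is PLS-complete. With access by evaluations only, a deterministic algorithm needs $\Omega(\sqrt K)$ of them.*

**Theorem 4.** *Fix $m\ge3$ and $r\ge3$. The deterministic number of evaluations needed to find an $r$-stable allocation is $\Theta(K)$.*

Both theorems follow from one lemma, which shows that three players can simulate local search along any $r-1$ monotone maps.

### 4.1 Simulating Monotone Maps

Let $\phi_1,\dots,\phi_{r-1}$ be known nondecreasing maps of $\{0,\dots,N\}$ into itself, and let $V:\{0,\dots,N\}\to\{0,\dots,W\}$. Call $t$ a *peak* if $V$ is no larger at any of the points $\phi_1(t),\dots,\phi_{r-1}(t)$, nor at $t\pm1$ when these are in range.

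**Lemma 4.** *Let $r\ge2$ and $K=2r(N+1)$. There are integer functions $z_1=z_2$ and $z_3$, bounded by a polynomial in $K$ and $W$, such that in every $r$-stable allocation $\lfloor x_1/r\rfloor$ or $\lfloor x_2/r\rfloor$ is a peak. The function $z_3$ does not depend on $V$, and each value of $z_1$ needs at most two values of $V$.*

The idea is that a player with $rt+s$ units, $0<s<r$, holds the point $t$ and proposes the map $\phi_s$. The other player moves in steps of $r$, which skip the values that encode $V$. Player 3 steers her to $\phi_s(t)$, and there the two may change roles.

*Proof.* For $1\le s<r$ and $v\ge0$, define

$$\psi_s(v)=\max\{y:\ 0\le y\le\phi_s(t)\text{ and }t+y\le v\text{ for some }t\in\{0,\dots,N\}\}.$$

For $t,y\in\{0,\dots,N\}$ we claim that

$$\psi_s(t+y)\ge y\iff y\le\phi_s(t).\tag{2}$$

The implication from right to left is immediate. Conversely, suppose $y\le y'\le\phi_s(t')$ and $t'+y'\le t+y$. Then $t'\le t$, so $y\le\phi_s(t')\le\phi_s(t)$.

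Now put

$$H_s(v)=\sum_{v'=1}^{v}\big(2\psi_s(v')+1\big),\qquad P(t,s)=2V(t)+[V(\phi_s(t))>V(t)].$$

Also let $H_0=0$, $\Gamma=6(N+1)^2$ and $\Lambda=(4W+4)\Gamma$. For $0\le t\le N$ and $0\le s<r$, define

$$f(rt+s)=\begin{cases}-t(t+1),&s=0,\\ -t(t+1)+\Gamma P(t,s)-\Lambda,&s\ne0.\end{cases}$$

For $x\ge r(N+1)$, let $f(x)=f(x-1)-3\Lambda$. The three functions are

$$z_1=z_2=f,\qquad z_3\big(K-(rv+s)\big)=H_s(v)-2\Lambda\,[s=0]\quad(0\le s<r).$$

We have $v\le2N+2$, so $0\le H_s(v)\le(2N+2)(2N+1)<\Gamma$. Consider an $r$-stable allocation.

*Step 1: $x_1,x_2<r(N+1)$.* Otherwise, a player beyond this range gains $3\Lambda$ by giving one unit to player 3, whose value changes by less than $2\Lambda+\Gamma<3\Lambda$.

Write $x_i=rt_i+s_i$ for $i=1,2$, and $x_1+x_2=rv+s$. Any change of $x_1$ or $x_2$ by at most $r$ within the range of Step 1 is a feasible transfer with player 3. On this range, the quantity

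$$E=-t_1(t_1+1)-t_2(t_2+1)+H_s(v)$$

lies in an interval $[E_{\min},E_{\max}]$ of length at most $(N+1)(6N+2)<\Gamma$.

*Step 2: exactly one of $s_1,s_2$ is nonzero.* Every allocation with this property has $F\ge-\Lambda+E_{\min}$. If both are zero or both are nonzero, then

$$F\le-2\Lambda+(4W+2)\Gamma+E_{\max}<-\Lambda+E_{\min}.$$

In the first case player 1 can take one unit from player 3. In the second, player 2 can give $s_2$ units to player 3. Either transfer improves $F$.

By symmetry we may assume $x_1=rt+s$ with $s\ne0$, and $x_2=ry$. Then

$$F=-\Lambda+\Gamma P(t,s)-t(t+1)-y(y+1)+H_s(t+y).\tag{3}$$

*Step 3: $y=\phi_s(t)$.* By (3), moving player 2 from $r(y-1)$ to $ry$ changes $F$ by $2(\psi_s(t+y)-y)+1$. By (2), this is positive for $y\le\phi_s(t)$ and negative otherwise. Stability forces $y=\phi_s(t)$.

*Step 4: $t$ is a peak.* Suppose $V(y)>V(t)$, and let player 1 give $s$ units to player 2. In (3) this only replaces $P(t,s)$ by $P(y,s)\ge2V(t)+2>P(t,s)$, which is an improvement. Hence $V(\phi_s(t))\le V(t)$ and $P(t,s)=2V(t)$.

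If $t$ is not a peak, then $P$ is larger by at least 1 at one of the pairs $(t\pm1,s)$, or at some $(t,s')$ with $s'\ne0$. Player 1 reaches that pair by a transfer of at most $r$ units with player 3. The term $\Gamma P$ gains at least $\Gamma$, while $E$ loses less than $\Gamma$. This contradicts stability. □

### 4.2 Exchanges of Two Units

We reduce from the PLS-complete problem ITER [17] (see also [8]). Its input is a circuit for a map $\sigma$ of $\{0,\dots,n-1\}$ into itself with $\sigma(0)>0$. A point $a$ is *active* if $\sigma(a)>a$. The task is to find an active $a$ such that $\sigma(a)$ is not active. The layout by rows and columns below follows the grid embeddings in [8, 11].

*Proof of Theorem 3.* Membership in PLS is clear. For hardness it suffices to take $r=2$.

Let $N=n^2-1$, identify $t=an+b$ with the cell $(a,b)$, and let $\phi_1(t)=\min\{t+n,N\}$. Call a cell $(a,b)$ *lit* if $a\le b$ and either $b$ is active, or $a$ is active and $b\le\sigma(a)$. Define

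$$V(t)=\begin{cases}n^2+t,&t\text{ is lit},\\ n^2-1-t,&\text{otherwise}.\end{cases}$$

Cell 0 is lit. An unlit cell $t$ has $V(t-1)>V(t)$, so every peak is lit.

Let $(a,b)$ be a peak. If $b$ were active, then $(a+1,b)$ would be lit when $a<b$, and $(a,b+1)$ would be lit when $a=b$. Both cells would have larger value. So $b$ is not active, which means that $a$ is active and $b\le\sigma(a)$. If $b<\sigma(a)$, then $(a,b+1)$ is lit. Hence $b=\sigma(a)$, and $a$ solves ITER.

For this map, $\psi_1(v)=\min\{v,\lfloor(v+n)/2\rfloor,N\}$. The sum $H_1(v)$ therefore splits into a constant number of arithmetic series. So the functions of Lemmas 4 and 1 have circuits constructible in polynomial time, which proves PLS-hardness.

Here $K=4n^2$, and each evaluation needs at most four values of $\sigma$. It remains to recall why ITER needs $\Omega(n)$ deterministic queries.

An adversary keeps an unqueried *head*, initially 0. It answers $\sigma(a)=a$ at any new point other than the head. At the head it answers with the smallest unqueried point above it, which becomes the new head. All points below the head have been queried, so this continues for $n-1$ queries. No solution is certified in that time, although any solution can be certified by two further queries. Hence at least $n-2$ queries are needed. □

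### 4.3 Exchanges of Three Units

For $r=3$, Lemma 4 provides two monotone maps, and two maps suffice to encode an expander. We use the following result.

**Monotone expanders** (Bourgain and Yehudayoff [4]). *There are constants $d\in\mathbb N$ and $c\in(0,1]$ with the following property. For all sufficiently large $n$, there are $d$ strictly increasing partial maps of $\{0,\dots,n-1\}$ into itself such that, for every set $A$ with $|A|\le n/2$, the union of the images of $A$ has at least $(1+c)|A|$ elements.*

Let $G$ be the undirected graph that joins each point to its images. Every set $A$ with $|A|\le n/2$ has at least $c|A|$ neighbors outside $A$. In particular, $G$ is connected.

The next lemma is the adversary argument of Llewellyn et al. [15], specialized to $G$.

**Lemma 5.** *A deterministic algorithm needs at least $cn/4-1$ queries to find a local maximum on $G$ of an unknown function $U:\{0,\dots,n-1\}\to\{1,\dots,n\}$.*

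*Proof.* Count the output as a query, and let $Q$ be the set of queried points.

While $|Q|<cn/4$, the graph $G-Q$ has a component $C$ with more than $n/2$ vertices. Otherwise, some union $A$ of components would satisfy $n/4\le|A|\le n/2$. All outside neighbors of $A$ lie in $Q$, so we would have $|Q|\ge cn/4$.

The adversary keeps values assigned to exactly the points outside $C$. Suppose $t\in C$ is queried, and let $C'\subset C$ be the new large component. The set $C\setminus C'$ is connected, and $t$ has a neighbor in $C'$. The adversary gives $C\setminus C'$ the smallest unused values, increasing toward $t$ along a spanning tree rooted at $t$.

Every assigned point then has a neighbor with a larger value or a neighbor in $C'$. All values assigned later are larger still. Completing $U$ with the remaining values shows that no queried point is a local maximum. □

To pass from $G$ to two maps, we adapt the unraveling technique used by Dujmović et al. [7], which they attribute to Kannan.

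*Proof of Theorem 4.* Evaluating every function at every point takes $m(K+1)$ evaluations and determines a global optimum. For the lower bound it suffices to take $r=3$.

Extend the $d$ partial maps and their inverses to total nondecreasing maps $\chi_1,\dots,\chi_{2d}$. Every neighbor of $t$ in $G$ is one of the points $\chi_j(t)$.

Take $4d+3$ blocks of $n$ points, and identify $bn+t$ with $(b,t)$ for $0\le b\le4d+2$. Thus $N=(4d+3)n-1$. Let $\phi_1(b,t)=(b+1,t)$, except that the last block is mapped to $N$. Let

$$\phi_2(b,t)=\begin{cases}0,&b\le1,\\ (b-2,\,t),&b\ge2\text{ even},\\ (b-2,\,\chi_j(t)),&b=2j+1,\ 1\le j\le2d.\end{cases}$$

Both maps are nondecreasing.

The moves $b\to b+1$, and $b\to b-2$ for even $b\ge2$, preserve $t$. They form a strongly connected digraph on the blocks, with distances at most $4d+2$.

Given $U$ and $t$, let $j$ be the smallest index with $U(\chi_j(t))>U(t)$. Let $\delta(b,t)$ be the distance from $b$ to $2j+1$ in this digraph, and put $\delta(b,t)=0$ if there is no such $j$. Define

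$$V(b,t)=(4d+3)\,U(t)-\delta(b,t).$$

Suppose $t$ is not a local maximum of $U$ on $G$, so that $j$ exists. If $\delta(b,t)>0$, one of $\phi_1,\phi_2$ preserves $t$ and lowers $\delta$. If $\delta(b,t)=0$, then $\phi_2$ raises $U$ by at least 1, and hence raises $V$ by at least 1. In both cases $(b,t)$ is not a peak. So every peak of $V$ gives a local maximum of $U$.

Each value of $V$ needs at most $2d+1$ values of $U$. Lemma 4 now gives an instance with $K=6(4d+3)n$ that needs $\Omega(n)$ evaluations, by Lemma 5. Lemma 1 extends the bound to all large $K$ and all $m\ge3$. □

## 5 Conclusions

Without concavity, two players can reach an exchange-stable allocation by bisection. With a third player, polynomially many subproblems must be solved, provided that the result must match a given start or that transfers of two units are allowed. With transfers of three units, deterministic algorithms save only a constant factor over solving every subproblem.

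Several questions remain. We do not know whether a 1-stable allocation with no guarantee on its value can be found with polylogarithmically many evaluations. Theorem 2 also does not cover the weaker stopping rule of [13], which halts as soon as the best donor and the best recipient coincide. We have no upper bounds matching the exponents in Theorems 2 and 3. Finally, our instances become easy when each player may inspect her whole function for free, so the communication complexity of $r$-stable allocation calls for different constructions.
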